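\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\hD}{\widehat D}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label={\textnormal{(\alph*)}},leftmargin=*}

\title{Roots of Maximal Symmetric Multiplicity Are Dominant:\\
Lossless Propagation Systems of Any Dimension\\ with Arbitrary Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

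\begin{document}
\maketitle

\begin{abstract}
In a lossless propagation model with one delay line, a real characteristic root
of maximal multiplicity is known to be dominant. We extend this
multiplicity-induced-dominancy (MID) property to delay differential-algebraic
systems with $n$ differential equations and $p$ delay lines of arbitrary
lengths. The ordinary multiplicity does not serve this purpose: for $p\ge2$
equal delays, a real root of maximal ordinary multiplicity is never dominant.
We use instead a symmetric multiplicity, defined by factorizations of the return
difference whose left and right factors mirror each other. It is at most $2n+p$.
We determine all systems attaining this bound at a real point $s_0$ and prove
that their whole spectrum lies on the line $\Real s=s_0$. If the mirrored factors
account for $2n$ zeros, contractivity of the rescaled difference operator
suffices for dominance; for diagonal factors and rationally independent delays,
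we give a necessary and sufficient condition. For lossless networks with one
scalar lumped load, MID holds with the ordinary multiplicity, at the point $s_0$
given by the uniform attenuation rate of the lines.
\end{abstract}

\noindent\emph{Keywords:} Delay differential-algebraic systems, neutral systems,
dominant roots, partial pole placement, rational interpolation.

\section{Introduction}

Electrical, hydraulic and mechanical devices often consist of lumped components
joined by lines along which waves travel without distortion. Integrating along
the characteristics turns such a model into differential equations coupled with
difference equations \citep{Brayton,HVL,Niculescu}. We study the general linear
system of this kind,
\begin{equation}\label{Sys}
\left\{\begin{aligned}
x'(t)&=Ax(t)+By_\tau(t),\\
y(t)&=Cx(t)+Dy_\tau(t),
\end{aligned}\right.
\qquad
y_\tau(t)=\bigl(y_1(t-\tau_1),\dots,y_p(t-\tau_p)\bigr)^\top,
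\end{equation}
where $x(t)\in\R^n$, $y(t)\in\R^p$, $n,p\ge1$, the matrices are real, and the
delays $\tau_j>0$ need be neither distinct nor commensurate. Put
\[
\Theta=\diag(\tau_1,\dots,\tau_p),\qquad S(s)=e^{-s\Theta},\qquad
G(s)=D+C(sI-A)^{-1}B .
\]
The \emph{return difference} and the \emph{characteristic function} of
\eqref{Sys} are
\begin{equation}\label{Delta}
T(s)=I-G(s)S(s),\qquad
\Delta(s)=\det\begin{pmatrix}sI-A&-BS(s)\\-C&I-DS(s)\end{pmatrix}
=\det(sI-A)\det T(s).
\end{equation}
A system with delayed terms $\sum_{k=1}^NB_ky(t-\tau_k)$ and
$\sum_{k=1}^ND_ky(t-\tau_k)$ takes the form \eqref{Sys}, with the same $\Delta$,
once $y$ is replaced by $N$ stacked copies of itself. The exponential growth rate
of solutions is governed by the spectral abscissa
$\gamma=\sup\{\Real s\mid\Delta(s)=0\}$.

\begin{defn}
A real root $s_0$ of $\Delta$ is \emph{dominant} if $\gamma=s_0$. It is
\emph{strictly dominant} if all other roots lie in $\{\Real s<s_0\}$.
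\end{defn}

Dominance involves infinitely many roots, whereas multiplicity is expressed by
finitely many equations. This explains the interest in classes of systems for
which high multiplicity implies dominance, a property called
\emph{multiplicity-induced dominancy} (MID). \citet{MBNC} raised the question of
MID for delay differential-algebraic systems and answered it for $n=p=1$.
\citet{BMN} proved MID at maximal multiplicity for scalar single-delay equations
of every order, which covers $p=1$; the retarded case of order $n$ with delayed
terms of order $n-1$ is in \citet{MBN}. Lower multiplicities were examined by
\citet{BMNB} and \citet{Benarab}, and \citet{Fueyo} treated a first-order retarded
equation with two delays. These works all concern scalar equations. We know of no
MID theorem for \eqref{Sys} with general $p$.

This paper provides one, for all $n$, $p$ and $\tau_1,\dots,\tau_p$. We first show
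that the literal extension is false: with $p\ge2$ equal delays, a real root of
maximal multiplicity is never dominant (Proposition~\ref{PropFail}). The
multiplicity must therefore be counted in a way that reflects the matrix
structure. We introduce the \emph{symmetric multiplicity}, which for $p=1$ is just
the order of the zero of $T$. Our main result, Theorem~\ref{Main}, bounds it by
$2n+p$ and lists the systems that reach the bound at a real point $s_0$. With no
further assumption, all roots of these systems satisfy $\Real s=s_0$. The theorem
also treats factorizations of order $2n$, for which $D$ becomes a free parameter
and dominance follows from a condition on $D$ alone. As a consequence, MID holds
with the ordinary multiplicity for any lossless network with one scalar lumped
load, at the point $s_0$ fixed by the attenuation of the lines
(Corollary~\ref{CorNet}).

The proof draws on two existing circles of ideas. One is two-sided tangential
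interpolation by Loewner matrices \citep{BGR,MayoAntoulas}, in particular at
mirrored points \citep{Antoulas}. The other is the projection of the delayed state
onto polynomials, which underlies the Bessel--Legendre stability tests
\citep{SG} and is known to produce Pad\'e approximants of the delay \citep{PM}. We
show that a symmetric factorization makes the Loewner matrix a Gram matrix of
polynomials. This identifies the system, and an energy identity for the projection
remainder then locates the roots.

Section~\ref{SecMot} describes two models of the form \eqref{Sys}.
Section~\ref{SecPre} recalls the result for one line and explains why it fails for
several. Section~\ref{SecMain} contains the main theorem and its consequences, and
Section~\ref{SecApp} applies it to feedback design. Technical lemmas are gathered
in Appendix~\ref{App}.

\medskip\noindent\emph{Notation.} We write $|\cdot|$ for the Euclidean norm,
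$\|M\|$ for the induced norm, $\rho(M)$ for the spectral radius, and
\[
\rho_0(M)=\max\{\rho(M\Lambda)\mid\Lambda\text{ diagonal and unitary}\}
\]
for the quantity used to test strong stability of difference equations
\citep[Chapter~9]{HVL}. The ring of convergent power series in $z$ with real
coefficients is $\cO$, and $\Res$ is the residue at $0$. A square matrix over
$\cO$ with nonzero determinant has a Smith form $E\diag(z^{\kappa_j})F$, with $E,F$
invertible over $\cO$; the $\kappa_j$ are its \emph{partial multiplicities}. The
McMillan degree $\deg G$ is the dimension of a minimal realization of $G$. The
eigenvalues of such a realization are the poles of $G$ \citep{Kailath}.

\section{Motivating examples}\label{SecMot}

\subsection{A network of transmission lines with a lumped load}

Let $y_j$ be the wave entering the $j$th directed line of a network, normalized so
that $y_j^2$ is its power. Lossless junctions are then described by an orthogonal
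matrix $Q$. Suppose that waves are attenuated at the same rate $-s_0$ on all lines,
with $s_0=0$ for ideal lines, and that the first wave is reflected by a lumped load
of order $n$. With $w_j(t)=e^{s_0\tau_j}y_j(t-\tau_j)$, the model is
\begin{equation}\label{Net}
x'=Ax+bw_1,\qquad y=Q\,(cx+\delta w_1,\ w_2,\ \dots,\ w_p)^\top .
\end{equation}
The load $(A,b,c,\delta)$ is an arbitrary real single-input single-output system
and may be active. For $p=1$, the factor $e^{s_0\tau_1}$ can be absorbed into $b$
and $\delta$, so every system \eqref{Sys} has the form \eqref{Net} for every
$s_0\in\R$.

\subsection{Proportional-derivative feedback with sensor delays}

Consider a plant $y'=A_0y+u$ in $\R^p$ whose $j$th coordinate is measured with
delay $\tau_j$, and the control $u=K_0y_\tau+K_1y_\tau'$. In the variable
$x=y-K_1y_\tau$, the closed loop reads
\begin{equation}\label{PD}
x'=A_0x+(A_0K_1+K_0)y_\tau,\qquad y=x+K_1y_\tau ,
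\end{equation}
which is \eqref{Sys} with $n=p$.

\section{Preliminary results on systems with a single delay}\label{SecPre}

The result that we extend is the following. It is due to \citet{MBNC} for $n=1$
and to \citet{BMN} for general $n$.

\begin{thm}\label{Known}
Let $p=1$, $\tau=\tau_1$ and $s_0\in\R$. The multiplicity of $s_0$ as a root of
$\Delta$ is at most $2n+1$, and if it equals $2n+1$, then all roots satisfy
$\Real s=s_0$. For $n=1$, equality holds if and only if
\[
A=s_0+\tfrac2\tau,\qquad D=-e^{s_0\tau},\qquad BC=-\tfrac4\tau e^{s_0\tau},
\]
and the roots are then the numbers $s_0+2i\xi/\tau$ with $\xi\in\R$ and
$\tan\xi=\xi$.
\end{thm}

The proof in \citet{BMN} expresses $\Delta$ through a Kummer function and uses
results on the zeros of that function. We shall not rely on
Theorem~\ref{Known}. As soon as there is a second line, even of the same length,
its dominance statement breaks down.

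\begin{prop}\label{PropFail}
Let $\tau_1=\dots=\tau_p=\tau$ and $s_0\in\R$. The largest multiplicity of $s_0$ as
a root of $\Delta$, over all real $A,B,C,D$, is $np+n+p$. Every system attaining it
satisfies $\gamma\ge s_0+\frac n\tau\log p$. In particular, $s_0$ is not dominant
if $p\ge2$.
\end{prop}

\begin{proof}
We have $\Delta(s)=\sum_{l=0}^pP_l(s)e^{-l\tau s}$, where $\deg P_l\le n$, $P_0$ is
monic of degree $n$, and the coefficient of $s^n$ is $\det(I-De^{-\tau s})$.

Conversely, every real function of this form is a characteristic function. Write
$P_l=\delta_lP_0+R_l$ with $\deg R_l<n$ for $l\ge1$. Take an observable pair
$(c,A)$ with $\det(sI-A)=P_0$, and columns $B_l$ with
$c(sI-A)^{-1}B_l=-R_l/P_0$. Then use the equations
\[
x'=Ax+\sum_{l=1}^pB_ly_l(t-\tau),\quad
y_1=cx-\sum_{l=1}^p\delta_ly_l(t-\tau),\quad
y_{l+1}=y_l(t-\tau)\ \ (1\le l<p).
\]

Set $z=\tau(s-s_0)$ and $m=(n+1)(p+1)$. The functions $z^ke^{-lz}$, with
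$0\le k\le n$ and $0\le l\le p$, span the solutions of a linear differential
equation of order $m$ with constant coefficients. A nonzero combination therefore
vanishes at $0$ to order at most $m-1=np+n+p$, and the combination reaching this
order is unique up to a factor. It is given by Hermite's classical integral
\[
\frac1{2\pi i}\oint_{|t|=p+1}\frac{e^{-zt}\,dt}{\prod_{k=0}^p(t-k)^{n+1}},
\]
as one sees by expanding the integrand at infinity. By the residue theorem, its
coefficient of $z^ne^{-lz}$ is $\frac{(-1)^n}{n!}\prod_{k\ne l}(l-k)^{-n-1}$. This
is nonzero for $l=0$, so the bound is attained. The ratio of the coefficients for
$l=1$ and $l=0$ is $(-p)^{n+1}$. Hence $\hD=De^{-s_0\tau}$ satisfies
$|\tr\hD|=p^{n+1}$, and so $\rho(\hD)\ge p^n$. Lemma~\ref{LemEss}(b) concludes the
proof.
\end{proof}

\section{MID for systems with several delay lines}\label{SecMain}

For a matrix function, one can ask how a zero splits between a left and a right
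factor. We count the zeros that split symmetrically.

\begin{defn}\label{DefSym}
A \emph{symmetric factorization} of $T$ at $s_0\in\R$ is an identity
\begin{equation}\label{Fact}
T(s_0+z)=z^{\eps}\,W(-z)^\top K(z)\,W(z)
\end{equation}
near $z=0$, where $\eps\in\{0,1\}$, $K$ and $W$ are $p\times p$ matrices over
$\cO$, and $\det W\not\equiv0$. The order $d$ of the zero of $\det W$ at $0$ is the
\emph{index} of $W$, and $2d+\eps p$ is the \emph{order} of the factorization. If
$T$ is holomorphic at $s_0$, the largest such order is the \emph{symmetric
multiplicity} of $s_0$.
\end{defn}

By \eqref{Delta}, the symmetric multiplicity does not exceed the multiplicity of
$s_0$ as a root of $\Delta$. For $W=\diag(z^{k_j})$ and $\eps=0$, condition
\eqref{Fact} says that the entry $T_{ij}$ vanishes at $s_0$ to order at least
$k_i+k_j$. For $W=z^kI$, it says that all partial multiplicities of $T$ at $s_0$
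are at least $2k+\eps$.

We now attach some explicit matrices to $W$. For vector functions of a real
variable $\theta$, put $\partial=d/d\theta$ and
\[
\langle\varphi,\psi\rangle=\sum_{j=1}^p\int_{-\tau_j}^0
\overline{\varphi_j(\theta)}\,\psi_j(\theta)\,d\theta,\qquad
\Gamma_0\varphi=\varphi(0),\qquad
\Gamma_1\varphi=\bigl(\varphi_j(-\tau_j)\bigr)_{j=1}^p .
\]
For $\eps\in\{0,1\}$, let $\cN_\eps$ be the space of polynomials $\pi$ with values
in $\R^p$ such that $\partial^\eps W(\partial)\pi=0$. Both spaces are invariant
under $\partial$, and $\cN_1=\{q\mid\partial q\in\cN_0\}$. By Lemma~\ref{LemSpace},
$\dim\cN_0=d$. We identify $\cN_0$ with $\R^d$ through an orthonormal basis and let
$J$, $L_0$, $L_1$ be the matrices of $\partial$, $\Gamma_0$, $\Gamma_1$ on $\cN_0$.
The matrix $J$ is nilpotent. Let $\Pi$ be the orthogonal projection onto $\cN_0$,
extended to complex functions by linearity, and let $\cR$ be the orthogonal
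complement of $\cN_0$ in $\cN_1$. By the same lemma, there is a unique matrix $D_W$
such that
\[
\Gamma_0q=D_W\Gamma_1q\qquad\text{for all }q\in\cR,
\]
and $D_W$ is orthogonal. Finally, define entire $p\times p$ matrix functions $U$
and $V$ by
\[
U(z)v=\Gamma_0(I-\Pi)\psi,\qquad V(z)v=\Gamma_1(I-\Pi)\psi,\qquad
\text{where }\psi(\theta)=e^{z\theta}v .
\]

\begin{thm}\label{Main}
Consider \eqref{Sys} with arbitrary $n,p\ge1$ and $\tau_1,\dots,\tau_p>0$. Let
$s_0\in\R$, $\widehat B=BS(s_0)$ and $\hD=DS(s_0)$.
\begin{enumerate}
\item In every symmetric factorization at $s_0$, one has $d\le\deg G\le n$. Hence
the symmetric multiplicity of $s_0$ is at most $2n+p$. For a given $W$ of index
$n$, consider the relations
\begin{equation}\label{Cond}
A=s_0I+J-\widehat BL_1,\qquad
\widehat B=L_0^\top\hD-L_1^\top,\qquad
C=L_0-\hD L_1,
\end{equation}
understood up to a change of basis in $x$. Then \eqref{Fact} holds with $\eps=0$
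for some $K$ if and only if \eqref{Cond} holds and $s_0$ is not an eigenvalue of
$A$. It holds with $\eps=1$ if and only if \eqref{Cond} holds and $\hD=D_W$. In
particular, the bound $2n+p$ is attained for all $n$, $p$, $s_0$ and all delays.

\item If $s_0$ has symmetric multiplicity $2n+p$, then it is dominant, and every
root $s$ of $\Delta$ satisfies $\Real s=s_0$.

\item If \eqref{Fact} holds with $d=n$, then
\begin{equation}\label{Formula}
\Delta(s_0+z)=z^n\det\bigl(U(z)-\hD V(z)\bigr).
\end{equation}
In this case $s_0$ is dominant if $\|\hD\|\le1$ and strictly dominant if
$\|\hD\|<1$. If $\hD$ is orthogonal, all roots satisfy $\Real s=s_0$.

\item Suppose that \eqref{Fact} holds with $W=\diag(z^{k_j})$ and
$k_1+\dots+k_p=n$. Then $s_0$ is dominant if $\rho_0(\hD)\le1$ and strictly
dominant if $\rho_0(\hD)<1$. For rationally independent delays, $s_0$ is dominant
if and only if $\rho_0(\hD)\le1$. If instead all $\tau_j$ are equal and all $k_j$
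are equal, then $s_0$ is dominant if and only if $\rho(\hD)\le1$, and strictly
dominant if $\rho(\hD)<1$.
\end{enumerate}
\end{thm}

\begin{rem}
Part (b) assumes no passivity, symmetry or commensurability. Parts (c) and (d) apply
to many systems: for fixed $W$, the determinant of $A-s_0I$ in \eqref{Cond} is a
polynomial in $\hD$ that is nonzero at $D_W$, so an open dense set of matrices
$\hD$ is admissible. Rescaling the components of $y$ leaves $\Delta$ unchanged, so
the hypotheses may be checked after any such rescaling. We do not claim that every
dominant multiple root comes from a factorization of index $n$.
\end{rem}

\begin{rem}
For $s_0=0$, the proof shows that the systems in (b) conserve the indefinite energy
$\|y(t+\cdot)\|^2-|x(t)|^2$ in the coordinates of \eqref{Cond}. Part (b) is thus
related to the classical fact that, in a Pontryagin space, long Jordan chains use
up the negative squares \citep{Bognar}. Here the conservation law is a consequence
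of the multiplicity and is not assumed.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{Main}]
Replacing $(A,B,C,D)$ by $(A-s_0I,\widehat B,C,\hD)$ replaces $T(s)$ and
$\Delta(s)$ by $T(s_0+s)$ and $\Delta(s_0+s)$. We may thus take $s_0=0$. We use the
modules $\cF_\eps=z^{-\eps}W^{-1}\cO^p$, the polynomials $\pi_f$ and the maps $X,Z$
of Appendix~\ref{App}. Recall from there that
$\cN_\eps=\{\pi_f\mid f\in\cF_\eps\}$.

\smallskip
\emph{Necessity in (a).} Assume \eqref{Fact}. Then $G$ is holomorphic at $0$, so a
minimal realization of $G$ has an invertible state matrix. We apply
Lemma~\ref{LemRes} to that realization. For $f\in\cF_\eps$ and $g\in\cF_0$, the
functions
\begin{equation}\label{Three}
T(z)f(z),\qquad T(-z)^\top g(z),\qquad g(-z)^\top T(z)f(z)
\end{equation}
are holomorphic at $0$ by \eqref{Fact}. Identities \eqref{R2} and \eqref{R3} give
\begin{equation}\label{Rel}
\Gamma_0q=CXq+D\Gamma_1q,\qquad
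B^\top Z\pi=D^\top\Gamma_0\pi-\Gamma_1\pi,\qquad
(Z\pi)^\top Xq=\langle\pi,q\rangle
\end{equation}
for all $q\in\cN_\eps$ and $\pi\in\cN_0$. Let $X_0,Z_0$ be the matrices of $X,Z$ on
$\cN_0$. They have $\deg G$ rows, and $Z_0^\top X_0=I_d$. Hence $d\le\deg G\le n$.

If $d=n$, the given realization is minimal, so $A$ is invertible and we may work
with $(A,B,C,D)$ itself. Moreover $X_0^{-1}=Z_0^\top$. By \eqref{Rel} and
\eqref{R1},
\[
CX_0=L_0-DL_1,\qquad X_0^{-1}B=L_0^\top D-L_1^\top,\qquad
X_0^{-1}AX_0=J-X_0^{-1}BL_1,
\]
which is \eqref{Cond}. If in addition $\eps=1$ and $q\in\cR$, the last relation in
\eqref{Rel} gives $Z_0^\top Xq=0$, so $Xq=0$. The first relation then reads
$\Gamma_0q=D\Gamma_1q$, and therefore $D=D_W$.

\smallskip
\emph{Sufficiency in (a).} Assume \eqref{Cond}, together with $\det A\ne0$ if
$\eps=0$ and $D=D_W$ if $\eps=1$. For $q\in\cN_\eps$, the remainder $r=q-\Pi q$
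satisfies $\Gamma_0r=D\Gamma_1r$; indeed, $r=0$ if $\eps=0$ and $r\in\cR$ if
$\eps=1$. Green's formula \eqref{Green} yields $\Pi\partial r=B\Gamma_1r$. Since
$J=A+BL_1$, we obtain
\begin{equation}\label{Syl}
\Pi\partial q=A\Pi q+B\Gamma_1q,\qquad
\Gamma_0q=C\Pi q+D\Gamma_1q\qquad(q\in\cN_\eps).
\end{equation}
On $\cN_0$, formula \eqref{Green} reads $J+J^\top=L_0^\top L_0-L_1^\top L_1$, whence
\begin{equation}\label{Adj}
J+A^\top=C^\top L_0 .
\end{equation}

We check that $A$ is also invertible when $\eps=1$. As $D$ is orthogonal,
\eqref{Cond} and the formula for $J+J^\top$ give $A+A^\top=C^\top C$ and
$B^\top=D^\top C$. If $A\pi=0$, it follows that $C\pi=0$, $A^\top\pi=0$ and
$B^\top\pi=0$. Choose $q\in\cN_1$ with $\partial q=\pi$. The scalar product of
$\pi$ with the first identity in \eqref{Syl} gives $|\pi|^2=0$.

Since $A$ is invertible and $\partial$ is nilpotent on $\cN_\eps$, each Sylvester
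equation in \eqref{R1} has only one solution on that space or on $\cN_0$.
Comparing with \eqref{Syl} and \eqref{Adj}, we find $X=\Pi$ on $\cN_\eps$ and $Z=I$
on $\cN_0$. By \eqref{R2}, \eqref{Syl} and \eqref{Cond}, the functions $T(z)f(z)$
and $S(z)T(-z)^\top g(z)$ have zero residue for all $f\in\cF_\eps$ and
$g\in\cF_0$. These modules are invariant under multiplication by $z$, so the first
two functions in \eqref{Three} are holomorphic. Now \eqref{R3} shows that the third
has zero residue, and it is holomorphic for the same reason. Letting $f$ and $g$
run over the columns of $z^{-\eps}W^{-1}$ and $W^{-1}$, we conclude that
$K(z)=z^{-\eps}W(-z)^{-\top}T(z)W(z)^{-1}$ is holomorphic. This proves (a).

\smallskip
\emph{Proof of (c).} By (a), we may assume \eqref{Cond}. Apply the block matrix in
\eqref{Delta}, at $s=z$, to a vector $(\xi,v)$. Write $\psi(\theta)=e^{z\theta}v$,
$\xi=\eta+\Pi\psi$ and $\varphi=\psi-\xi$. The two components of the image are
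\[
(zI-J)\xi-B\Gamma_1\varphi
\qquad\text{and}\qquad
\Gamma_0\varphi-D\Gamma_1\varphi=-C\eta+\bigl(U(z)-DV(z)\bigr)v .
\]
Subtract $L_0^\top$ times the second from the first. By \eqref{Green}, and since
$\Pi\varphi=-\eta$ and $\Pi\partial\varphi=z\Pi\psi-J\xi$, the result is
\[
(zI-J)\xi-\Pi\partial\varphi-J^\top\Pi\varphi=(zI+J^\top)\eta .
\]
The change of variables $(\eta,v)\mapsto(\xi,v)$ and the row operation both have
determinant one, and the resulting matrix is block triangular. As $J$ is nilpotent,
\eqref{Formula} follows.

Let $z\ne0$ be a root of $\Delta$. Choose $v\ne0$ with $U(z)v=DV(z)v$, and put
$r=(I-\Pi)\psi$, so that $\Gamma_0r=D\Gamma_1r$. The function $\psi$ is not a
polynomial, hence $r\neq0$. The difference $\partial r-zr=(zI-J)\Pi\psi$ lies in
the complexification of $\cN_0$ and is therefore orthogonal to $r$. Integrating by
parts, we get the energy identity
\begin{equation}\label{Energy}
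2\Real z\,\langle r,r\rangle=|\Gamma_0r|^2-|\Gamma_1r|^2
=|D\Gamma_1r|^2-|\Gamma_1r|^2 .
\end{equation}
Furthermore $\Gamma_1r\ne0$. Otherwise $\Gamma_0r=0$ too, and \eqref{Green} gives
$0=\Pi\partial r=(zI-J)\Pi\psi$. This forces $\Pi\psi=0$ and then
$v=\Gamma_0r=0$, a contradiction. By \eqref{Energy}, $\Real z\le0$ if
$\|D\|\le1$, $\Real z<0$ if $\|D\|<1$, and $\Real z=0$ if $D$ is orthogonal.

\smallskip
\emph{Proof of (b).} Since $d\le n$, a factorization of order $2n+p$ has $d=n$ and
$\eps=1$. By (a), $D=D_W$ is orthogonal, and (c) applies.

\smallskip
\emph{Proof of (d).} Here $\cN_0$ consists of the polynomials whose $j$th component
has degree less than $k_j$. The projection $\Pi$ acts on each component separately,
so the argument leading to \eqref{Energy} gives
\[
2\Real z\int_{-\tau_j}^0|r_j(\theta)|^2\,d\theta=|r_j(0)|^2-|r_j(-\tau_j)|^2,
\qquad j=1,\dots,p .
\]
Suppose that the root $z\ne0$ has $\Real z\ge0$. Set
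$\lambda_j=r_j(-\tau_j)/r_j(0)$ if $r_j(0)\ne0$, and $\lambda_j=0$ otherwise. Then
$\Lambda=\diag(\lambda_j)$ satisfies $\Gamma_1r=\Lambda\Gamma_0r$ and
$\|\Lambda\|\le1$, with strict inequality if $\Real z>0$. In particular
$\Gamma_0r\neq0$ and $\Gamma_0r=D\Lambda\Gamma_0r$. By Lemma~\ref{LemEss}(c),
\[
1\le\rho(D\Lambda)\le\|\Lambda\|\,\rho_0(D).
\]
This proves both sufficient conditions. If all $\tau_j$ are equal and all $k_j$ are
equal, then $U(z)$ and $V(z)$ are scalar matrices. We can then take $\Lambda$
scalar, and $\rho(D)$ replaces $\rho_0(D)$. The two necessity statements are
Lemma~\ref{LemEss}(a) and (b).
\end{proof}

For $n=1$, the extremal systems can be written in closed form. They are
parametrized by a unit vector and in general couple all the lines.

\begin{cor}\label{CorOne}
Let $n=1$. Then $s_0\in\R$ has symmetric multiplicity $p+2$ if and only if there is
a unit vector $\beta\in\R^p$ such that, with $\alpha=2\sum_j\beta_j^2/\tau_j$,
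\begin{equation}\label{CondOne}
A=s_0+\alpha,\qquad DS(s_0)=I-2\beta\beta^\top,\qquad
CBS(s_0)=-2\alpha\beta\beta^\top .
\end{equation}
In this case all roots lie on $\Real s=s_0$, and
\begin{equation}\label{DeltaOne}
\Delta(s_0+z)=\prod_{j=1}^p\bigl(1-e^{-z\tau_j}\bigr)
\sum_{j=1}^p\beta_j^2\Bigl(z\coth\frac{z\tau_j}2-\frac2{\tau_j}\Bigr).
\end{equation}
\end{cor}

\begin{proof}
If $W$ has index one, $\cN_0$ is spanned by a constant vector $u$, which we
normalize by $u^\top\Theta u=1$. Every such $u$ occurs: take $W=zP+I-P$, where $P$
is the Euclidean projection onto $\R u$. Put $a=\Theta u$ and $\beta=a/|a|$, so that
$\alpha=2/|a|^2$. The space $\cR$ is spanned by the constants $w$ with $a^\top w=0$
and by $q(\theta)=(\theta+|a|^2/2)u$. The reflection $I-2\beta\beta^\top$ fixes
these constants and maps $\Gamma_1q=\Gamma_0q-a$ to $\Gamma_0q$. It is therefore
$D_W$. With $J=0$ and $L_0=L_1=u$, relations \eqref{Cond} become $A=s_0+\alpha$,
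$C=\alpha a$ and $\widehat B=-\alpha a^\top$. Up to a scaling of $x$, this is
\eqref{CondOne}. Finally,
$G(s_0+z)S(s_0)=I-\frac{2z}{z-\alpha}\beta\beta^\top$, and \eqref{DeltaOne} follows
from the formula for the determinant of a rank-one perturbation.
\end{proof}

For $p=1$, \eqref{CondOne} and \eqref{DeltaOne} give the relations and the equation
$\tan\xi=\xi$ of Theorem~\ref{Known}.

The next result shows that, for a locally contractive loop, symmetric
factorizations can be read from the partial multiplicities.

\begin{prop}\label{PropJordan}
Suppose that $T$ is holomorphic at $s_0\in\R$, with partial multiplicities
$\kappa_1,\dots,\kappa_p$, and that $\|G(s_0+i\omega)S(s_0+i\omega)\|\le1$ for all
small real $\omega$. Then $T$ has a symmetric factorization at $s_0$ with
$d=\sum_j\lfloor\kappa_j/2\rfloor$.
\end{prop}

\begin{proof}
Take $s_0=0$, write $T=E\diag(z^{\kappa_j})F$, and let
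$k_j=\lfloor\kappa_j/2\rfloor$. The entries of $H(z)=F(-z)^{-\top}T(z)F(z)^{-1}$
satisfy $H_{ij}=O(z^{2k_j})$. On the imaginary axis near $0$, the matrix $T+T^*$ is
positive semidefinite, and so is the congruent matrix $H+H^*$. By the
Cauchy--Schwarz inequality, $H_{ij}+\overline{H_{ji}}=O(|z|^{k_i+k_j})$ there. At
least one of $H_{ij}$ and $H_{ji}$ is $O(z^{k_i+k_j})$, hence both are. Thus
\eqref{Fact} holds with $\eps=0$ and $W=\diag(z^{k_j})F$.
\end{proof}

We now return to the network \eqref{Net}. Let $M(z)$ be obtained from $Q^\top-S(z)$
by deleting the first row and column, with $\det M=1$ if $p=1$. Letting
$z\to-\infty$ shows that $\det M\not\equiv0$. Let $\nu\ge0$ be the order of
$\det M$ at $0$; it does not depend on the load. The following statement involves
only the ordinary multiplicity.

\begin{cor}\label{CorNet}
Fix $n,p\ge1$, $s_0\in\R$, an orthogonal matrix $Q$ and arbitrary positive delays
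in \eqref{Net}. For every real load of order $n$, the multiplicity of $s_0$ as a
root of $\Delta$ is at most $2n+1+\nu$. Some load attains this bound, and for any
load that does, every root of $\Delta$ satisfies $\Real s=s_0$.
\end{cor}

\begin{proof}
After the shift used above, $s_0=0$ and $G=Q\diag(g,1,\dots,1)$. Here
$g=\chi_1/\chi$ is the transfer function of the load, $\chi(z)=\det(zI-A)$ and
$\deg\chi_1\le n$. Let $f$ be the meromorphic vector with first entry $e^{z\tau_1}$
such that $(Q^\top f)_j=(Sf)_j$ for $j\ge2$, and set $h=(Q^\top f)_1$. Taking a
Schur complement with respect to $M$, we find
\begin{equation}\label{NetFact}
Q^\top Tf=(h-g,0,\dots,0)^\top,\qquad
\Delta=\pm e^{-z\tau_1}\det M\cdot(\chi h-\chi_1).
\end{equation}
Since $Q^\top$ and $S(i\omega)$ are unitary, $|h(i\omega)|=|(Sf)_1(i\omega)|=1$. In
particular, $h$ is holomorphic at $0$.

Let $\chi\ne0$ and $\chi_1$ be any real polynomials of degree at most $n$ with
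$\chi h-\chi_1=O(z^{2n+1})$. The polynomial
$|\chi(i\omega)|^2-|\chi_1(i\omega)|^2$ has degree at most $2n$ and is
$O(\omega^{2n+1})$, so it vanishes. Thus $g=\chi_1/\chi$ has modulus one on the
imaginary axis; it is proper, holomorphic at $0$, and $g(\infty)=\pm1$. Let
$n'\le n$ be its McMillan degree and $k$ the order of $h-g$ at $0$. Since $\chi$
vanishes at $0$ to order at most $n-n'$, we have $k\ge n+n'+1$.

Consider the network whose load has transfer function $g$. Multiply $f$ by a
nonnegative power of $z$ so that it becomes holomorphic and nonzero at $0$. Then
\eqref{NetFact} shows that some partial multiplicity of $T$ is at least $k$. As
$GS$ is unitary on the imaginary axis, Proposition~\ref{PropJordan} and
Theorem~\ref{Main}(a) give a symmetric factorization with
$\lfloor k/2\rfloor\le d\le n'$. Hence
\[
n+n'+1\le k\le2n'+1 .
\]
It follows that $n'=d=n$, $k=2n+1$ and $\chi(0)\ne0$. By \eqref{NetFact}, this
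proves the bound. When it is attained, $d=n$ and $D=Q\diag(\pm1,1,\dots,1)$ is
orthogonal, so Theorem~\ref{Main}(c) locates the roots.

Finally, $\chi h-\chi_1=O(z^{2n+1})$ is a homogeneous system of $2n+1$ linear
equations in $2n+2$ real unknowns. It has a nonzero solution, and necessarily
$\chi\ne0$. By the above, $g=\chi_1/\chi$ is proper of degree $n$, and a minimal
realization of $g$ attains the bound.
\end{proof}

For $p=1$ we have $\nu=0$, and Corollary~\ref{CorNet} gives the first assertion of
Theorem~\ref{Known}. The proof also shows that $\chi(0)\ne0$ at maximal
multiplicity, so the ordinary and symmetric multiplicities then agree. Together
with Corollary~\ref{CorOne}, this recovers all of Theorem~\ref{Known}. For $p\ge2$,
note that $s_0$ in Corollary~\ref{CorNet} is determined by the network, whereas in
Theorem~\ref{Main} it can be chosen freely.

\section{Application to proportional-derivative feedback with sensor delays}
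\label{SecApp}

We use Theorem~\ref{Main}(d) to assign the spectral abscissa of \eqref{PD}. The
gains are explicit, and $A_0$ need not be diagonalizable or commute with $\Theta$.

\begin{prop}\label{PropPD}
Let $s_0\in\R$, $\widehat A=A_0-s_0I$ and $\hD=I-\widehat A\Theta$. Assume that
$\rho_0(\hD)<1$, or that all delays are equal and $\rho(\hD)<1$. With the gains
\[
K_1=\hD e^{s_0\Theta},\qquad K_0=-\widehat Ae^{s_0\Theta}-s_0K_1,
\]
the number $s_0$ is a strictly dominant root of the characteristic function of
\eqref{PD}, of multiplicity at least $2p$.
\end{prop}

\begin{proof}
The return difference of \eqref{PD} is
$T(s)=(sI-A_0)^{-1}\bigl(sI-A_0-(K_0+sK_1)S(s)\bigr)$. With the given gains,
\[
(zI-\widehat A)\,T(s_0+z)=zI-\widehat A+(\widehat A-z\hD)e^{-z\Theta}
=z(I-\hD-\widehat A\Theta)+O(z^2)=O(z^2).
\]
Both assumptions imply $\rho(\hD)<1$, so $\widehat A=(I-\hD)\Theta^{-1}$ is
invertible. Hence \eqref{Fact} holds with $W=zI$, whose index is $p=n$. Moreover
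$K_1S(s_0)=\hD$, and Theorem~\ref{Main}(d) applies.
\end{proof}

For a common delay $\tau$, the assumption says that the eigenvalues of $A_0$ lie in
the open disk with center $s_0+1/\tau$ and radius $1/\tau$. For a scalar plant
$A_0=a$, this means $a-2/\tau<s_0<a$. The left endpoint is the value obtained from
the triple root in \citet{MBNC}.

As an example with incommensurate delays, take
\[
A_0=\begin{pmatrix}1&1/4\\-1/2&1/2\end{pmatrix},\qquad
\tau_1=1,\qquad\tau_2=\sqrt2,\qquad s_0=-\tfrac12 .
\]
The plant has the unstable eigenvalues $(3\pm i)/4$. We find
\[
\hD=\begin{pmatrix}-1/2&-\sqrt2/4\\1/2&1-\sqrt2\end{pmatrix}.
\]
Since $\rho_0(\hD)$ is at most the largest absolute row sum, we have
$\rho_0(\hD)\le\sqrt2-\frac12<1$. Proposition~\ref{PropPD} gives the closed-loop
spectral abscissa $-\frac12$, with gains
\[
K_0\approx\begin{pmatrix}-1.061&-0.210\\0.455&-0.595\end{pmatrix},\qquad
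K_1\approx\begin{pmatrix}-0.303&-0.174\\0.303&-0.204\end{pmatrix}.
\]

\begin{thebibliography}{99}

\bibitem[Antoulas(2005)]{Antoulas}
Antoulas, A.C. (2005). A new result on passivity preserving model reduction.
\emph{Systems Control Lett.}, 54, 361--374.

\bibitem[Avellar and Hale(1980)]{AH}
Avellar, C.E. and Hale, J.K. (1980). On the zeros of exponential polynomials.
\emph{J. Math. Anal. Appl.}, 73, 434--452.

\bibitem[Ball et~al.(1990)]{BGR}
Ball, J.A., Gohberg, I., and Rodman, L. (1990). \emph{Interpolation of Rational
Matrix Functions}. Birkh\"auser, Basel.

\bibitem[Benarab et~al.(2023)]{Benarab}
Benarab, A., Boussaada, I., Trabelsi, K., and Bonnet, C. (2023).
Multiplicity-induced-dominancy property for second-order neutral differential
equations with application in oscillation damping. \emph{Eur. J. Control};
hal-03626756.

\bibitem[Bogn\'ar(1974)]{Bognar}
Bogn\'ar, J. (1974). \emph{Indefinite Inner Product Spaces}. Springer, Berlin.

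\bibitem[Boussaada et~al.(2022a)]{BMN}
Boussaada, I., Mazanti, G., and Niculescu, S.I. (2022a). The generic
multiplicity-induced-dominancy property from retarded to neutral
delay-differential equations: When delay-systems characteristics meet the zeros of
Kummer functions. \emph{C. R. Math.}, 360, 349--369.

\bibitem[Boussaada et~al.(2022b)]{BMNB}
Boussaada, I., Mazanti, G., Niculescu, S.I., and Benarab, A. (2022b). MID property
for delay systems: Insights on spectral values with intermediate multiplicity.
arXiv:2209.06757.

\bibitem[Brayton(1968)]{Brayton}
Brayton, R.K. (1968). Small-signal stability criterion for electrical networks
containing lossless transmission lines. \emph{IBM J. Res. Dev.}, 12, 431--440.

\bibitem[Fueyo et~al.(2022)]{Fueyo}
Fueyo, S., Mazanti, G., Boussaada, I., Chitour, Y., and Niculescu, S.I. (2022). On
the pole placement of scalar linear delay systems with two delays.
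arXiv:2204.12821.

\bibitem[Hale and Verduyn~Lunel(1993)]{HVL}
Hale, J.K. and Verduyn Lunel, S.M. (1993). \emph{Introduction to Functional
Differential Equations}. Springer, New York.

\bibitem[Kailath(1980)]{Kailath}
Kailath, T. (1980). \emph{Linear Systems}. Prentice-Hall, Englewood Cliffs.

\bibitem[Mayo and Antoulas(2007)]{MayoAntoulas}
Mayo, A.J. and Antoulas, A.C. (2007). A framework for the solution of the
generalized realization problem. \emph{Linear Algebra Appl.}, 425, 634--662.

\bibitem[Mazanti et~al.(2021a)]{MBN}
Mazanti, G., Boussaada, I., and Niculescu, S.I. (2021a).
Multiplicity-induced-dominancy for delay-differential equations of retarded type.
\emph{J. Differential Equations}, 286, 84--118.

\bibitem[Mazanti et~al.(2021b)]{MBNC}
Mazanti, G., Boussaada, I., Niculescu, S.I., and Chitour, Y. (2021b). Effects of
roots of maximal multiplicity on the stability of some classes of delay
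differential-algebraic systems: The lossless propagation case.
\emph{IFAC-PapersOnLine}, 54(9), 764--769; arXiv:2002.00078.

\bibitem[Niculescu(2001)]{Niculescu}
Niculescu, S.I. (2001). \emph{Delay Effects on Stability: A Robust Control
Approach}. Springer, London.

\bibitem[Provoost and Michiels(2024)]{PM}
Provoost, E. and Michiels, W. (2024). The Lanczos tau framework for time-delay
systems: Pad\'e approximation and collocation revisited. arXiv:2403.03895.

\bibitem[Seuret and Gouaisbaut(2015)]{SG}
Seuret, A. and Gouaisbaut, F. (2015). Hierarchy of LMI conditions for the stability
analysis of time-delay systems. \emph{Systems Control Lett.}, 81, 1--7.

\end{thebibliography}

\appendix

\section{Some technical results}\label{App}

Let $f$ be a vector of $p$ meromorphic germs at $0$ with real Laurent coefficients,
and set
\[
\pi_f(\theta)=\Res e^{z\theta}f(z).
\]
Every polynomial with values in $\R^p$ arises in this way, and $\pi_f=0$ if and only
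if $f\in\cO^p$. Moreover, $H(\partial)\pi_f=\pi_{Hf}$ for every matrix $H$ over
$\cO$, and
\[
\Gamma_0\pi_f=\Res f,\qquad\Gamma_1\pi_f=\Res Sf .
\]
In particular, $\pi_f\in\cN_\eps$ if and only if $f$ belongs to
$\cF_\eps=z^{-\eps}W^{-1}\cO^p$.

\begin{lem}\label{LemSpace}
Let $W$ have index $d$. Then $\dim\cN_\eps=d+\eps p$. Every continuously
differentiable vector function $\varphi$ satisfies
\begin{equation}\label{Green}
\Pi\partial\varphi+J^\top\Pi\varphi
=L_0^\top\Gamma_0\varphi-L_1^\top\Gamma_1\varphi .
\end{equation}
The map $\Gamma_1:\cR\to\R^p$ is bijective, and
$D_W=\Gamma_0(\Gamma_1|_\cR)^{-1}$ is orthogonal.
\end{lem}

\begin{proof}
We have $\cN_\eps\cong\cF_\eps/\cO^p\cong\cO^p/z^\eps W\cO^p$, and the Smith form of
$W$ gives the dimension. For $\pi\in\cN_0$, integration by parts gives
\[
\langle\pi,\partial\varphi\rangle+\langle\partial\pi,\varphi\rangle
=(\Gamma_0\pi)^\top\Gamma_0\varphi-(\Gamma_1\pi)^\top\Gamma_1\varphi .
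\]
Since $\partial\pi\in\cN_0$, this is \eqref{Green}. If $q\in\cR$, then
$\partial q\in\cN_0$, so
$|\Gamma_0q|^2-|\Gamma_1q|^2=2\langle q,\partial q\rangle=0$. If also
$\Gamma_1q=0$, then $\Gamma_0q=0$, and \eqref{Green} gives
$\partial q=\Pi\partial q=0$. Hence $q$ is constant and equal to $0$. As
$\dim\cR=p$, the last assertion follows.
\end{proof}

The next lemma is the link between the return difference and the scalar product
$\langle\cdot,\cdot\rangle$. When $A$ is invertible, we may define linear maps $X$
and $Z$ on vector polynomials by
\[
X\pi_f=\Res(zI-A)^{-1}BS(z)f(z),\qquad
Z\pi_g=\Res(zI+A^\top)^{-1}C^\top g(z).
\]

\begin{lem}\label{LemRes}
Let $A$ be invertible; a realization of dimension zero is allowed. Then
\begin{gather}
X\partial=AX+B\Gamma_1,\qquad Z\partial=-A^\top Z+C^\top\Gamma_0,\label{R1}\\
\Res Tf=(\Gamma_0-CX-D\Gamma_1)\pi_f,\qquad
\Res S(z)T(-z)^\top g(z)=(\Gamma_1-D^\top\Gamma_0+B^\top Z)\pi_g .\label{R2}
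\end{gather}
If $T(z)f(z)$ and $T(-z)^\top g(z)$ are holomorphic at $0$, then
\begin{equation}\label{R3}
(Z\pi_g)^\top X\pi_f-\langle\pi_g,\pi_f\rangle=\Res g(-z)^\top T(z)f(z).
\end{equation}
\end{lem}

\begin{proof}
Identities \eqref{R1} follow from $\partial\pi_f=\pi_{zf}$,
$z(zI-A)^{-1}=I+A(zI-A)^{-1}$ and the analogous formula for $-A^\top$. Identities
\eqref{R2} follow from $T=I-GS$ and $T(-z)S(z)=S(z)-G(-z)$.

For \eqref{R3}, we use
\[
C(\zeta I+A)^{-1}(zI-A)^{-1}B=\frac{G(z)-G(-\zeta)}{z+\zeta},\qquad
\int_{-\tau_j}^0e^{(z+\zeta)\theta}\,d\theta
=\frac{1-e^{-(z+\zeta)\tau_j}}{z+\zeta},
\]
together with
\[
\bigl(G(z)-G(-\zeta)\bigr)S(z)-\bigl(I-S(z+\zeta)\bigr)
=T(-\zeta)S(z+\zeta)-T(z).
\]
For small $\varrho>0$, the left-hand side of \eqref{R3} therefore equals
\[
\frac1{(2\pi i)^2}\oint_{|\zeta|=2\varrho}\oint_{|z|=\varrho}
g(\zeta)^\top\,\frac{T(-\zeta)S(z+\zeta)-T(z)}{z+\zeta}\,f(z)\,dz\,d\zeta .
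\]
The term containing $T(z)f(z)$ is holomorphic in $|z|\le\varrho$ and contributes
nothing. In the other term, $g(\zeta)^\top T(-\zeta)$ is holomorphic, so the only
pole in $|\zeta|<2\varrho$ is $\zeta=-z$. Integrating first in $\zeta$ leaves
$g(-z)^\top T(z)f(z)$, which proves \eqref{R3}.
\end{proof}

We finish with classical facts on the difference operator
\citep{AH,HVL}, and include their short proofs.

\begin{lem}\label{LemEss}
Consider \eqref{Sys}, and let $s_0\in\R$ and $\hD=DS(s_0)$.
\begin{enumerate}
\item If the delays are rationally independent and $\rho_0(\hD)>1$, then
$\gamma>s_0$.
\item If all delays equal $\tau$ and $\rho(\hD)>0$, then
$\gamma\ge s_0+\frac1\tau\log\rho(\hD)$.
\item For every complex diagonal matrix $\Lambda$, one has
$\rho(\hD\Lambda)\le\|\Lambda\|\,\rho_0(\hD)$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $\omega_k\to\infty$ and $S(i\omega_k)\to\Lambda$. By \eqref{Delta},
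\[
(i\omega_k)^{-n}\Delta(s_0+z+i\omega_k)\longrightarrow
\det\bigl(I-\hD S(z)\Lambda\bigr)
\]
locally uniformly in $z$. The limit tends to $1$ as $z\to+\infty$, so it is not
identically zero. By Hurwitz's theorem, each of its zeros $z_*$ satisfies
$\gamma\ge s_0+\Real z_*$.

For (a), the continuous function $c\mapsto\rho_0(\hD S(c))$ tends to $0$ as
$c\to+\infty$, so it equals $1$ at some $c>0$. Hence
$\det(I-\hD S(c)\Lambda)=0$ for some diagonal unitary $\Lambda$, and Kronecker's
theorem provides the sequence $\omega_k$. For (b), take $\omega_k=2\pi k/\tau$ and
let $e^{\tau z_*}$ be an eigenvalue of $\hD$ of largest modulus.

For (c), we may assume $\|\Lambda\|=1$. The bound
$|\tr(\hD\Lambda)^k|\le p\,\rho_0(\hD)^k$ holds for diagonal unitary $\Lambda$, and
by the maximum principle it extends to all diagonal contractions. It remains to use
$\rho(M)=\limsup_{k\to\infty}|\tr M^k|^{1/k}$.
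\end{proof}

\end{document}
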